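# Optimal Graph Kernels for Learning First-Order Entailment Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recognizing textual entailment requires rules with variables, and kernel machines are an established way of learning such rules from pairs of parse trees. Zanzotto, Dell'Arciprete and Moschitti represented both pairs and rules as tripartite directed acyclic graphs (tDAGs) and defined a kernel that counts shared rules. Their algorithm is exponential in the worst case. Moreover, having every rule as a feature does not ensure that rules are learned, since the guarantees of a kernel machine depend on its margin.

In this paper, we determine the best margin that any kernel can guarantee for sets of first-order rules. On tDAGs with $n$ nodes it is $2^{-n^{1/2\pm o(1)}}$. It is attained, with no limit on the number of variables, by a valid kernel computable exactly in $O(n\log n)$ time. The same kernel is optimal, up to logarithmic factors in the exponent, for small rules with $s$ nodes and $k$ variables, where the exponent is $\sqrt s+k^{2/3}$. In contrast, the kernel that counts shared rules has margin $2^{-\Omega(n)}$, and so does every kernel on general directed acyclic graphs.

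## 1. Introduction

Many decisions in Natural Language Processing concern a pair of sentences. For example, "*Acme acquired a shipyard*" entails "*Acme owns a shipyard*". The knowledge behind this decision is a first-order rule, $\boxed{X}\ acquire\ \boxed{Y}\rightarrow\boxed{X}\ own\ \boxed{Y}$, and we would like to learn such rules from annotated pairs.

Zanzotto, Dell'Arciprete and Moschitti [25] modeled pairs and rules as tDAGs, i.e., two trees joined through a set of anchors. They defined the first-order rule (FOR) kernel, which has one feature for each rule. Their algorithm is fast on real data and exponential in the worst case. They closed by asking about general directed acyclic graphs.

However, evaluation time is only one of the two costs of a kernel. The other is the inverse margin $B$ of the target classifier, which governs the mistake bound of the perceptron and the generalization bounds of Support Vector Machines (SVMs). The basic question is then how small $B$ can be made for first-order rules, and whether an efficient kernel attains that value.

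In this paper, we answer this question for sets of polynomially many rules on tDAGs with $n$ nodes.

- A valid kernel computable in $O(n\log n)$ time has $\log B=O(\sqrt n\log^3n)$ for every rule set. Rule sets are therefore learnable in time $2^{O(\sqrt n\log^3 n)}$, whatever the number of variables (Theorem 4.2).
- Every valid kernel, efficient or not, has $\log B\ge\sqrt n/2^{O(\sqrt{\log n})}$ for some rule set (Theorem 5.1). This is the central result.
- For rules with $s\le n^{1/3}$ nodes and $k$ variables, the optimal value of $\log B$ is $\sqrt s+k^{2/3}$ up to powers of $\log n$, and the same kernel attains it (Theorems 4.2 and 5.2). Variables thus make rules provably harder for kernel machines.

The rest of the paper proceeds as follows. Section 2 reviews earlier work, and Section 3 defines rule sets and margins. Section 4 presents the kernel. Section 5 proves the lower bounds. Section 6 examines the FOR kernel and general graphs, and Section 7 concludes.

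## 2. Background and related work

### 2.1. Kernels for Textual Entailment Recognition

The tree kernel of [10] counts the fragments shared by two parse trees. It was extended to tree pairs with variables in [26, 16] by maximizing over the correspondences between variables. The resulting function is not a valid kernel and is practical only for a few variables. The FOR kernel [25] is valid and handles many more variables in practice. Distributed tree kernels [24] approximate tree kernels with short vectors, but have no variables. For arbitrary graphs, the kernel that counts all common subgraphs is NP-hard [11]. These works study the cost of evaluating a given kernel, and leave its margin open.

### 2.2. Margins and Their Limits

A kernel with all conjunctions as features can need exponentially many mistakes to learn disjunctive normal forms (DNF) [12]. Limits that apply to all kernels were studied in [6], and the best margin of a class is equivalent to its discrepancy [15]. For DNF on $n$ bits, every kernel has $\log B=\Omega(n^{1/3})$ [7, 21].

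On the positive side, Chebyshev polynomials approximate conjunctions [17], which gives kernels for them [14], and DNF is learnable in time $2^{\tilde O(n^{1/3})}$ [13]. A rule can test about $n^2$ equalities between anchors. Hence, even on trees of a fixed shape, applying [13] gives only $2^{\tilde O(n^{2/3})}$.

Lower bounds with exponent $1/2$ and beyond are known for circuits of depth three or more [9, 22]. We borrow from these works the idea of many independent counts that are usually small and occasionally large. Their reductions do not carry over to rules, which cannot inspect the bits of an anchor and must keep *all* their variables distinct. We overcome this with the graphs of Ruzsa and Szemerédi [19] and with an analogue for permutations of the pattern matrix method [21].

## 3. Representing rule sets as large margin classifiers

We use the objects of [25], with at most one placeholder on each node. Logarithms are in base 2, and $[N]=\{1,\dots,N\}$.

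**Definition 3.1.** A *tDAG* $G=(\tau,\gamma)$ consists of two rooted, ordered, labeled trees, the *text* and the *hypothesis*, and of unlabeled *anchors*. Each tree node is linked to at most one anchor. The *degree* of an anchor is the number of nodes linked to it, and is at least 1. The *size* of $G$ is its number of tree nodes. $\mathcal G_n$ is the set of tDAGs of size at most $n$, over a finite set of at least six labels.

**Definition 3.2.** A *rule* is a tDAG $\rho=(\tau',\gamma')$, whose anchors are called *variables*. An *occurrence* of $\rho$ in $G$ is a map $h$ from $\tau'$ to $\tau$, from $\gamma'$ to $\gamma$, and from variables to anchors, such that:

1. $h$ preserves labels;
2. each internal node $z$ has as many children as $h(z)$, and its $i$-th child goes to the $i$-th child of $h(z)$;
3. a node linked to a variable $Y$ goes to a node linked to $h(Y)$, and unlinked nodes go to unlinked nodes;
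4. different variables go to different anchors.

We write $occ_\rho(G)$ for the number of occurrences, and say that $\rho$ *fires* if this number is positive.

Condition 4 expresses the bijective constraints of [25]. A set of rules defines a classifier $f$, with $f(G)=1$ if some rule fires and $f(G)=-1$ otherwise.

A *valid kernel* on $\mathcal G_n$ is a function $K(G_1,G_2)=\langle\phi(G_1),\phi(G_2)\rangle$, where $\phi$ maps into a real Hilbert space. We write $R=\max_G\|\phi(G)\|$ and assume $R>0$.

**Definition 3.3.** The *inverse margin* $B_K(f)$ is the least value of $R\|w\|$ over all $w$ and $\theta$ such that
$$f(G)\,(\langle w,\phi(G)\rangle-\theta)\ge1\quad\text{for all }G\in\mathcal G_n .$$
It is infinite if there are no such $w$ and $\theta$.

Our lower bounds establish a stronger property, which also covers soft-margin SVMs.

**Definition 3.4.** A classifier is *$\delta$-hidden* from $K$ if there are distributions $P_+$ on its positive examples and $P_-$ on its negative examples with $\|E_{P_+}\phi-E_{P_-}\phi\|\le2\delta R$.

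**Lemma 3.1.** If $f$ is $\delta$-hidden from $K$, then every $(w,\theta)$ has expected hinge loss at least $1-\delta R\|w\|$ under $(P_++P_-)/2$. In particular, $B_K(f)\ge1/\delta$.

**Proof:**
The hinge loss is at least $1-f(G)(\langle w,\phi(G)\rangle-\theta)$. The expectation of this quantity is $1-\frac12\langle w,E_{P_+}\phi-E_{P_-}\phi\rangle$. □

We will also use an elementary fact.

$(*)$ *If a random vector has norm at most $r$, conditioning on an event of probability at least $1-\epsilon$ moves its mean by at most $2\epsilon r$.*

## 4. An efficient kernel for first-order rules

In this section, we first define the kernel (Section 4.1). We then show that it approximates every feature of the FOR space with a weight vector of small norm (Section 4.2).

### 4.1. The kernel function

Every tree has a *centroid*, a node whose removal leaves components of at most half the size. Take the first centroid $c$ in preorder and call the whole tree the *region* of $c$. Then remove $c$ and repeat in each component. Every node becomes the center of one region and lies in at most $1+\log n$ regions.

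Each connected set of nodes has exactly one member whose region contains the whole set. Indeed, the first member to be removed has this property, and the regions of the other members omit it.

The *name* of a node is its side, text or hypothesis, together with its preorder rank. Anchors are numbered by first appearance in preorder, starting with the text. The *route* between two nodes is the sequence of moves on the path that joins them. Each move has the form "down to the $i$-th child" or "up from the $i$-th child".

**Definition 4.1.** A node $z$ in the region of $c$ has the *address* (name of $c$, route from $c$ to $z$). Each address yields three *atoms*, which are triples (address, attribute, value). The three attributes are:

- the label of $z$;
- the number of children of $z$;
- the *link* of $z$, which is $0$ if $z$ is unlinked and $(j,e)$ if its anchor has number $j$ and degree $e$.

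We write $X(G)$ for the set of all atoms of $G$.

We have $|X(G)|\le M$, where $M=3n(1+\lfloor\log n\rfloor)$.

**Definition 4.2.** The *centroid kernel* on $\mathcal G_n$ is
$$K_c(G_1,G_2)=(1+1/M)^{|X(G_1)\cap X(G_2)|}.\tag{1}$$

Let $x_a(G)\in\{0,1\}$ indicate whether $a\in X(G)$. For a polynomial $p=\sum_Sp_S\prod_{a\in S}x_a$, define
$$\|p\|_*=\sum_S|p_S|\,M^{|S|/2}.$$
When products are reduced by $x_a^2=x_a$, this norm satisfies $\|pq\|_*\le\|p\|_*\|q\|_*$.

**Lemma 4.1.** $K_c$ is a valid kernel with $R^2<3$, and it is computable with $O(n\log n)$ operations. Every polynomial $p$ equals $\langle w,\phi(\cdot)\rangle$ for some $w$ with $\|w\|\le\|p\|_*$.

**Proof:**
By the binomial theorem, (1) is the inner product of the features $\phi_S=M^{-|S|/2}\prod_{a\in S}x_a$. It is at most $(1+1/M)^M<3$. For the last claim, take $w_S=p_SM^{|S|/2}$.

The regions are built in linear time per level of recursion. To count common atoms, take each name present in both graphs and traverse the two regions in parallel from their centers. Every node is visited $O(\log n)$ times, and a visit costs one plus its number of children. □

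### 4.2. General idea for approximating a rule

#### 4.2.1. Intuitive explanation

Once we decide where a rule is placed, most of its requirements form a conjunction of $O(n)$ simple tests. A polynomial of degree about $\sqrt n$ approximates such a conjunction.

The difficulty is condition 4, which involves up to $n^2$ pairs of variables. We check it one anchor at a time. Testing that an anchor of degree $e$ is used at most once takes polynomial degree about $\sqrt e$. There are at most $n/e$ such anchors, so combining the tests multiplies the degree by $\sqrt{n/e}$. The product is $\sqrt n$ for every $e$. This is why atoms record anchor degrees.

#### 4.2.2. Formalization

We start from the standard Chebyshev construction [17, 13].

**Lemma 4.2.** For $b\ge1$ and $0<\epsilon\le1/4$ there is a polynomial $C_{b,\epsilon}$ with $C_{b,\epsilon}(0)=1$ and $0\le C_{b,\epsilon}\le\epsilon$ on $[1,b]$. Its degree and the logarithm of the sum of its absolute coefficients are $O(\sqrt b\log(1/\epsilon))$.

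**Proof:**
Let $D=\lceil\sqrt b\rceil$. The Chebyshev polynomial $T_D$ has absolute value at most 1 on $[0,1]$, and its absolute coefficients sum to at most $3^D$. It also satisfies $T_D(1+1/b)\ge1+D^2/b\ge2$. Raise $T_D(1+(1-y)/b)\,/\,T_D(1+1/b)$ to the least even power that is at least $\log(1/\epsilon)$. □

Consequently, for every polynomial $v$ in the atoms,
$$\log\|C_{b,\epsilon}(v)\|_*\le O\big(\sqrt b\,\log(1/\epsilon)\,\log(2+\|v\|_*)\big).\tag{2}$$

For rules with at most $s$ nodes and $k$ variables, put
$$\Delta=\min\{\sqrt n\log n,\ \sqrt s+k^{2/3}\}.$$

**Theorem 4.1.** For every such rule $\rho$ and every $0<\epsilon\le1/4$, there is a polynomial $p$ with $|p-occ_\rho|\le\epsilon$ on $\mathcal G_n$ and $\log\|p\|_*\le O(\Delta\log n\log(n/\epsilon))$.

**Proof:**
We may assume $k\le s\le n$. Choose for each variable one node linked to it, its *representative*.

A *placement* chooses, on each side, a node $z_0$ of the rule and a name. It gives every rule node $z$ on that side the address formed by this name and the route from $z_0$ to $z$. There are at most $n^4$ placements. A placement is *valid* in $G$ if the following hold.

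(a) Every rule node finds at its address the same label and, if it is internal, the same number of children. It finds link $0$ if it is unlinked. Otherwise it finds a nonzero link, equal to the one found by its representative.

(b) No two representatives find the same anchor.

The routes of adjacent rule nodes differ by one final move. Thus a valid placement defines an occurrence, whose image on each side contains the named node and lies in its region. Conversely, the image of an occurrence has exactly one such node on each side. Hence $occ_\rho(G)$ is the number of valid placements. It suffices to approximate the validity of one placement within $\epsilon'=\epsilon/n^4$.

*Condition (a).* This is a conjunction of at most $4s$ tests. Each test is a polynomial of degree at most 2 and norm $n^{O(1)}$. For instance, equality of two nonzero links is a sum of products of two atoms. If $v$ counts the failed tests, then $C_{4s,\epsilon'}(v)$ equals 1 when (a) holds and lies in $[0,\epsilon']$ otherwise. By (2), its norm has logarithm $O(\sqrt s\log n\log(1/\epsilon'))$.

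*Condition (b), first method.* For $1\le i\le\lceil\log n\rceil$ and $j\in[n]$, let $y_{ij}$ count the representatives that find a link $(j,e)$ with $2^{i-1}<e\le2^i$. This is a sum of atoms. Different representatives address different nodes, so $0\le y_{ij}\le2^i$. For each $i$, at most $2n/2^i$ of the $y_{ij}$ are nonzero.

With $C=C_{2^i,1/4}$, define
$$v_i=\sum_{j}2\,\big(1-C(y_{ij})\big)\big(1-C(y_{ij}-1)\big).$$
A summand vanishes if $y_{ij}\le1$, and lies in $[1,2]$ otherwise. Thus $v_i\in\{0\}\cup[1,4n/2^i]$. An anchor of degree 1 cannot be found twice, so (b) holds exactly when all the $v_i$ vanish. Therefore
$$\prod_iC_{4n/2^i,\,\epsilon'}(v_i)$$
equals 1 when (b) holds and lies in $[0,\epsilon']$ otherwise. Since $\log\|v_i\|_*\le O(2^{i/2}\log n)$, equation (2) bounds the logarithm of the norm of this product by $O(\sqrt n\log^2n\log(1/\epsilon'))$.

*Condition (b), second method.* Distinctness of $k$ values has a bounded-error quantum algorithm with $O(k^{2/3})$ queries [3]. By repetition and [4], the distinctness of $u\in\{0,\dots,n\}^k$ is approximated within $\epsilon'$ by a polynomial in the indicators $[u_i=j]$. This polynomial has values in $[0,1]$ and degree $D=O(k^{2/3}\log(1/\epsilon'))$.

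Eliminate the indicators of the value 0, and reduce each monomial so that it mentions each $u_i$ at most once. There are at most $(kn+1)^D$ monomials. By Möbius inversion, each coefficient is a signed sum of at most $2^D$ values of the polynomial.

Now let $u_i$ be the anchor number found by the $i$-th representative, or 0 if it finds none. For $j\ne0$, the indicator $[u_i=j]$ is a sum of atoms. We obtain a polynomial with values in $[0,1]$ and norm $n^{O(D)}$. It approximates (b) within $\epsilon'$ whenever (a) holds.

Finally, multiply the polynomial for (a) by the cheaper polynomial for (b), and sum over the placements. □

**Theorem 4.2.** Let $f$ be defined by $m$ rules, each with at most $s$ nodes and $k$ variables. Then
$$\log B_{K_c}(f)\le O\big(\Delta\log n\log(mn)\big).$$
On any sequence of examples from $\mathcal G_n$ labeled by $f$, the perceptron with kernel $K_c$ makes at most $2^{O(\Delta\log n\log(mn))}$ mistakes.

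**Proof:**
Take $p_\rho$ from Theorem 4.1 with $\epsilon=1/(4m)$, and let $p=4\sum_\rho p_\rho-2$. Then $fp\ge1$ on $\mathcal G_n$. Lemma 4.1 gives a separator with $\theta=0$ and $\|w\|\le\|p\|_*$. For such a separator, the perceptron makes at most $R^2\|w\|^2$ mistakes [18]. □

A prediction takes one kernel evaluation for each earlier mistake, so the same bound holds for the time per example. The learner need not know $m$, $s$ or $k$.

## 5. Worst-case analysis of arbitrary kernels

We now show that the exponents of Theorem 4.2 cannot be improved. Section 5.1 treats the size of the graph, and Section 5.2 treats the size of the rules.

### 5.1. The lower bound in the size of the graph

#### 5.1.1. Intuitive explanation

All our examples have the same two trees, with $N$ leaves each. They differ only in a permutation that pairs text leaves with hypothesis leaves. Rule $r$ selects some leaves on each side and gives them different variables. It fires when the number $g_r$ of pairs inside its selection is zero.

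We want about $\sqrt N$ independent counts $g_r$, each able to reach almost $N$. The selections must then overlap heavily, so a pair that blocks one rule would normally block many. Sets without arithmetic progressions give each rule many pairs that block it alone. Since the counts are usually about $\sqrt N$, they all fit in one permutation.

We distribute the counts so that polynomials of low degree cannot tell whether one of them is zero. A random shuffle of the leaves on both sides then turns this failure of polynomials into a failure of any given kernel.

#### 5.1.2. Formalization

Partition $[N]$ into row classes $I_0,I_1,\dots$ and, separately, into column classes $J_0,J_1,\dots$. The *table* of $\sigma\in S_N$ has entries $t_{uv}=|\sigma(I_u)\cap J_v|$. Every nonnegative integer matrix with row sums $|I_u|$ and column sums $|J_v|$ is a table.

For a nonnegative integer matrix $c$, put
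$$Q_c(t)=\prod_{u,v}(t_{uv})_{c_{uv}},\qquad\text{where }(x)_i=x(x-1)\cdots(x-i+1).$$

**Lemma 5.1.** Suppose $|I_0|\ge2N/3$ and $1\le d<N$. Let $P_+$ and $P_-$ be distributions on $S_N$, each uniform given the table. Suppose that $|E_{P_+}Q_c-E_{P_-}Q_c|\le\eta$ whenever the entries of $c$ sum to $d$. Then, for every map $\phi$ from $S_N$ to vectors of norm at most $R$, there are $\alpha,\beta\in S_N$ with
$$\big\|E_{\sigma\sim P_+}\phi(\beta\sigma\alpha^{-1})-E_{\sigma\sim P_-}\phi(\beta\sigma\alpha^{-1})\big\|\le R\max\{N^d\eta,\ 2^{1-d/2}\}.\tag{3}$$

**Proof:**
We use three standard facts [20]. The irreducible representations $\varrho_\xi$ of $S_N$ are indexed by the partitions $\xi$ of $N$ and can be taken real orthogonal.

1. The dimension $\dim\xi$ is the number of standard tableaux of shape $\xi$.
2. If $\xi_1\ge N-d$, then $\varrho_\xi$ occurs in the permutation representation on $d$-tuples of distinct elements (Young's rule).
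3. The dimension of the space fixed by $S_{N-\ell}$ in $\varrho_\xi$ is the number of standard tableaux of shape $\xi$ with $1,\dots,N-\ell$ in the first row (branching rule).

Let $\psi=P_+-P_-$ and $\hat\psi(\xi)=\sum_\sigma\psi(\sigma)\varrho_\xi(\sigma)$. Average $\langle\phi(\beta\sigma\alpha^{-1}),\phi(\beta\sigma'\alpha^{-1})\rangle$ over independent uniform $\alpha$ and $\beta$. The result is positive semidefinite and invariant under simultaneous multiplication of $\sigma,\sigma'$ on either side. It is therefore a class function of $\sigma^{-1}\sigma'$, of the form
$$\sum_\xi a_\xi\,\frac{\operatorname{tr}\varrho_\xi(\sigma^{-1}\sigma')}{\dim\xi},\qquad a_\xi\ge0.$$
Taking $\sigma=\sigma'$ gives $\sum_\xi a_\xi\le R^2$. The mean square of the left side of (3) is then
$$\sum_\xi a_\xi\,\frac{\|\hat\psi(\xi)\|_F^2}{\dim\xi},\tag{4}$$
where $\|\cdot\|_F$ is the Frobenius norm. We bound each fraction according to $j=N-\xi_1$.

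*Case $j\le d$.* Fix two $d$-tuples of distinct elements, and let $c_{uv}$ count their corresponding pairs in $I_u\times J_v$. Let $W\ge1$ be the number of pairs of tuples with the same sequences of classes. A permutation with table $t$ realizes exactly $Q_c(t)$ of these pairs, and by symmetry all are equally likely. So, given $t$, the first tuple is mapped to the second with probability $Q_c(t)/W$.

Hence, in the representation on $d$-tuples, the matrix of $\psi$ has order at most $N^d$ and entries of absolute value at most $\eta$. By fact 2, $\|\hat\psi(\xi)\|_F\le N^d\eta$.

*Case $j>d$.* Put $\ell=N-|I_0|\le N/3$. Permuting $I_0$ does not change the table. Thus $\hat\psi(\xi)=\hat\psi(\xi)\Pi$, where $\Pi$ projects onto the vectors fixed by all permutations of $I_0$. The operator norm of $\hat\psi(\xi)$ is at most 2, so
$$\|\hat\psi(\xi)\|_F^2\le4\operatorname{rank}\Pi .$$

Let $\bar\xi$ be $\xi$ without its first row. By fact 3, $\operatorname{rank}\Pi\le\binom\ell j\dim\bar\xi$, which is zero if $j>\ell$.

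If $j\le\ell$, then $\dim\xi\ge\binom{N-j}{j}\dim\bar\xi$. To see this, start the first row with $1,\dots,j$, and arrange any $j$ of the other numbers as a standard tableau below it. The remaining numbers complete the first row in increasing order. Therefore
$$\frac{\|\hat\psi(\xi)\|_F^2}{\dim\xi}\le4\Big(\frac{\ell}{N-j}\Big)^j\le4\cdot2^{-d}.$$

The two cases bound (4) by the square of the right side of (3). Some pair $\alpha,\beta$ is no worse than the mean. □

The next lemma adapts Špalek's dual polynomial for OR [23]. Tail bounds of this kind are used in [9, 22].

**Lemma 5.2.** For $d\ge2$ there are distributions $\mu_+$ and $\mu_-$ on $\{0,\dots,d^2\}$ such that:

1. their moments agree up to order $d$;
2. $\mu_-(0)=0$ and $\mu_+(0)\ge1/9$;
3. $E\exp(g/(2d))\le24$ when $g$ is drawn from either of them.

**Proof:**
For $0\le j\le d$, let
$$b_j=\binom{2d}{d+j}\Big/\binom{2d}{d}=\prod_{i=1}^j\Big(1-\frac{j}{d+i}\Big)\le\exp\Big(-\frac{j^2}{2d}\Big).$$
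Define a function $\omega$, equal to zero at all other points, by
$$\omega(0)=\frac12,\qquad\omega(j^2)=\frac{2(-1)^jb_j}{2-j^2}\quad(1\le j\le d),\qquad\omega(2)=-\sum_{j=0}^d\omega(j^2).$$

If $q$ is a polynomial of degree less than $d$, then $\sum_{j=-d}^d(-1)^jb_{|j|}\,q(j^2)=0$, because this sum is proportional to a finite difference of order $2d$. Taking $q(y)=(p(y)-p(2))/(2-y)$ shows that $\sum_g\omega(g)p(g)=0$ for every $p$ of degree at most $d$.

Since $j^2-2\ge j(j-1)$ for $j\ge2$,
$$\sum_{j=0}^d|\omega(j^2)|\exp\Big(\frac{j^2}{2d}\Big)\le\frac12+2+2\sum_{j\ge2}\frac1{j(j-1)}=\frac92 .$$
In particular, $|\omega(2)|\le9/2$. The positive and negative parts of $\omega$ have the same mass, which lies between $1/2$ and $9/2$. Normalize them to obtain $\mu_+$ and $\mu_-$. Properties 1 and 2 follow, and the expectation in property 3 is at most $9(1+\exp(1/2))<24$. □

To turn permutations into tDAGs, we need a tree in which a rule can select any set of leaves.

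**Definition 5.1.** The *frame* $F_N$ is a balanced binary tree with $N$ leaves, each of which receives one further child, called a *slot*. The root is labeled S and the other nodes X. For a nonempty set $L$ of slots, $F_N[L]$ is the fragment formed by the productions at all ancestors of these slots.

The fragment $F_N[L]$ has $O(|L|\log N)$ nodes and contains no other slots. Because of the label S, it maps into $F_N$ in only one way.

**Theorem 5.1.** For all large $n$ and every valid kernel $K$ on $\mathcal G_n$, some classifier $f$ defined by at most $\sqrt n$ rules is $\delta$-hidden from $K$, with
$$\log(1/\delta)\ge\sqrt n\,/\,2^{O(\sqrt{\log n})}.$$
In particular, $B_K(f)\ge2^{n^{1/2-o(1)}}$.

**Proof:**
*Parameters.* Let $m$ be large. By Behrend's theorem [5], there is a set $A$ of $m$ positive integers, all at most $m2^{O(\sqrt{\log m})}$, in which $a+a'=2a''$ implies $a=a'=a''$. Put
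$$U=m+2\max A,\qquad b=6m,\qquad N=3Ub,\qquad d=\Big\lfloor\frac m{16\log m}\Big\rfloor .$$
For large $m$ we have $U\le m^2$. The classes $I_1,\dots,I_U$ and $J_1,\dots,J_U$ have size $b$, and the classes $I_0$ and $J_0$ have size $2Ub$. For $r\in[m]$, put
$$L_r=\bigcup_{a\in A}I_{r+a},\qquad H_r=\bigcup_{a\in A}J_{r+2a}.$$

*Random tables.* Fix a sign, and draw $g_1,\dots,g_m$ independently from the corresponding distribution $\mu_\pm$. Start from the zero matrix. For each $r$, repeat the following $g_r$ times: choose $a\in A$ uniformly and add 1 to $t_{r+a,\,r+2a}$. Then complete the matrix by
$$t_{u0}=b-\sum_{v\ge1}t_{uv},\qquad t_{0v}=b-\sum_{u\ge1}t_{uv},\qquad t_{00}=Ub+\sum_rg_r .$$
The row and column sums are correct. So $t$ is a table unless some $t_{u0}$ or $t_{0v}$ is negative, an event that we call *overflow*.

Suppose that a cell $(r'+a,r'+2a)$ equals $(r+a',r+2a'')$, with $a,a',a''\in A$. Then $a+a'=2a''$, so $a=a'=a''$ and $r'=r$. Thus every permutation with table $t$ satisfies
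$$|\sigma(L_r)\cap H_r|=g_r\quad\text{for all }r.\tag{5}$$

*Overflow is rare.* Let $Z$ be the number of units added to a fixed row or column. Given the $g_r$, the units are independent and each lands there with probability at most $1/m$. Since $m\ge2d$, Lemma 5.2 gives
$$E\,2^Z\le\prod_rE\,(1+1/m)^{g_r}\le24^m .$$
Hence $\Pr[Z>6m]\le(24/64)^m\le2^{-m}$, and overflow has probability at most $2U2^{-m}$. Define $P_\pm$ by conditioning on no overflow and then drawing a uniform permutation with table $t$.

*Low moments nearly agree.* Before conditioning, the multinomial distribution gives
$$E\Big[\prod_{a\in A}(t_{r+a,\,r+2a})_{c_a}\ \Big|\ g_r\Big]=(g_r)_i\,m^{-i},\qquad i=\sum_ac_a .$$
Every entry of $t$ is an affine function of these multinomial counts. So, if the entries of $c$ sum to $d$, then $E[Q_c\mid g_1,\dots,g_m]$ is a polynomial of degree at most $d$ in the $g_r$. By independence and Lemma 5.2, $E\,Q_c$ is the same for both signs.

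Even under overflow, $|Q_c(t)|\le(N+md^2+d)^d\le m^{4d}$. By $(*)$, Lemma 5.1 applies with $\eta=8U2^{-m}m^{4d}$. For large $m$,
$$N^d\eta\le8m^2\,m^{8d}\,2^{-m}\le8m^2\,2^{-m/2}\le2^{1-d/2}.$$

*Examples and rules.* For $\pi\in S_N$, let $G_\pi$ have $F_N$ as both text and hypothesis. For each $i$, it has one anchor joining text slot $i$ to hypothesis slot $\pi(i)$. Its size is less than $6N=m^22^{O(\sqrt{\log m})}$. We can therefore choose $m=\sqrt n/2^{O(\sqrt{\log n})}$ so that every $G_\pi$ lies in $\mathcal G_n$.

Apply Lemma 5.1 to the map $\pi\mapsto\phi(G_\pi)$ to obtain $\alpha$ and $\beta$. Rule $r$ is the pair
$$\big(F_N[\alpha(L_r)],\ F_N[\beta(H_r)]\big),$$
with a different variable on each slot. It fires on $G_{\beta\sigma\alpha^{-1}}$ exactly when $\sigma(L_r)\cap H_r=\emptyset$. By (5), this means $g_r=0$.

Under $P_-$ no rule ever fires. Under $P_+$ some rule fires, except with probability at most $2(8/9)^m$. Condition $P_+$ on this event and use $(*)$ again. The classifier is then $\delta$-hidden with
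$$\delta=2^{-d/2}+2(8/9)^m=2^{-\Omega(m/\log m)}.\qquad\square$$

### 5.2. The lower bound in the size of the rules

When the graph is much larger than the rules, there is room to store many shifted copies of each value. We can then combine the hardness amplification of [8] with the pattern matrix argument of [21].

We use the following result [1, 2]. Suppose a polynomial in the indicators $[x_i=j]$ of $x\in[\ell]^\ell$ approximates within $1/3$ the indicator that all entries of $x$ differ. Then its degree is $\Omega(\ell^{2/3})$.

**Theorem 5.2.** Let $n$ be large, $\log^3n\le s\le n^{1/3}$ and $0\le k\le s$. For every valid kernel $K$ on $\mathcal G_n$, there is a set of at most $s$ rules, each with at most $s$ nodes and $k$ variables, whose classifier is $\delta$-hidden from $K$ with
$$\log(1/\delta)=\Omega\big((\sqrt s+k^{2/3})/\log n\big).$$

**Proof:**
We need two distributions on $\mathbb Z_q^\ell$ that agree on every $d$ coordinates. We also need a set of *good* strings with probability at least $1/9$ under the first distribution and $0$ under the second. There are two constructions.

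(i) Let $q=2$ and $\ell=d^2$, and let only the zero string be good. Draw $g$ from $\mu_\pm$, and then a uniform string with $g$ ones. The marginals on $d$ coordinates are polynomials of degree at most $d$ in $g$, so they agree.

(ii) Let $q=\ell$, and let the strings with distinct entries be good. By the quoted bound and linear programming duality, for some $d=\Theta(\ell^{2/3})$ there is a function of $\ell_1$-norm 1 that is orthogonal to all polynomials of degree at most $d$ and sums to more than $1/3$ on the good strings. Averaging it over the permutations of the values makes it constant, hence positive, on the good strings. Its normalized positive and negative parts are the required distributions.

In either case, concatenate $d$ independent blocks to obtain two distributions of $x\in\mathbb Z_q^{d\ell}$. They still agree on every $d$ coordinates.

*Examples and rules.* For $Y\in\mathbb Z_q^{[d\ell]\times[2]}$, let the text of $G_Y$ be a frame with slots $(i,p,z)\in[d\ell]\times[2]\times\mathbb Z_q$. Slot $(i,p,z)$ carries the value $Y_{i,p}+z$, as a label in case (i) and as an anchor in case (ii). The hypothesis is one fixed production, which every rule repeats.

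Choose $p_i$ and $z_i$ for each $i$. Rule $r$ selects the slots $(i,p_i,z_i)$ with $i$ in block $r$. It gives them the label for 0 in case (i), and different variables in case (ii). Given $x$, draw $Y$ uniformly subject to $Y_{i,p_i}=x_i-z_i$ for all $i$. Then rule $r$ fires exactly when block $r$ is good.

*Distance between the means.* Expand $\phi(G_Y)=\sum_\chi\hat\phi(\chi)\chi(Y)$ in characters, with complex coefficient vectors. Parseval's identity gives $\sum_\chi\|\hat\phi(\chi)\|^2\le R^2$. The difference between the two mean vectors is
$$\sum_\chi\hat\phi(\chi)\,\overline{\chi(z)}\,\big(E_+\chi(x)-E_-\chi(x)\big),$$
where $\chi$ ranges over the characters supported on the coordinates $(i,p_i)$.

Terms with support of size at most $d$ vanish. For uniform $z$, the remaining terms are orthogonal. For uniform $p$, a given character with larger support is included with probability at most $2^{-d}$. The expected squared norm is thus at most $4\cdot2^{-d}R^2$. Fix $p$ and $z$ attaining this bound, and condition the first distribution on having a good block. By $(*)$, we obtain $\delta=2^{-d/2}+(8/9)^d$.

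*Sizes.* The rules have $O(\ell\log n)$ nodes, and the examples have $O(qd\ell)=O(s^{8/3})\le n$ nodes. Take $\ell=\Theta(s/\log n)$ in case (i). If $k^{2/3}>\sqrt s$, use case (ii) instead, with $\ell=\min\{k,\Theta(s/\log n)\}$. □

## 6. Discussion

We now compare $K_c$ with the FOR kernel. With the usual decay factor $\lambda>0$ of [10], the latter is
$$K_\lambda(G_1,G_2)=\sum_\rho\lambda^{|\rho|}\,occ_\rho(G_1)\,occ_\rho(G_2).$$
Here $\rho$ ranges, up to isomorphism, over the rules with at least one production on each side, and $|\rho|$ counts productions. The next result is in the spirit of [12]. Its proof also holds when the counts are replaced by indicators, as in the set formulation of [25].

**Theorem 6.1.** For every $\lambda>0$, some single rule without variables is $2^{-\Omega(n)}$-hidden from $K_\lambda$. The constant does not depend on $\lambda$, and the same holds if the feature vectors are normalized.

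**Proof:**
Fix the hypothesis to one production, which only rescales the kernel. Let $L=\Theta(n)$.

Suppose $\lambda\le1/2$. The first text has a root S with two chains below it, labeled $a\,\mathrm X^Lb$ and $a'\,\mathrm X^Lb'$. The second text exchanges $b$ and $b'$. The rule $a\,\mathrm X^Lb$ separates them.

Fragments that contain no whole chain have equal counts in the two texts. There are $O(L)$ other fragments, each with more than $L$ productions and at most one occurrence. So the squared distance between the two vectors is $O(L\lambda^{L+1})$. Their squared norms are equal and at least $\lambda$, which proves the claim.

Suppose $\lambda>1/2$. Let the root have $L$ children labeled X, each with one child labeled $a$ or $b$. The rule requires the first of these labels to be $a$. For two texts that agree in $i$ positions, the kernel is $\lambda(1+\lambda)^i$ plus a term between $0$ and $\lambda L^2$.

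Take the uniform distribution on either class. Its mean vector has squared norm at most
$$\lambda(1+\lambda)(1+\lambda/2)^{L-1}+\lambda L^2,$$
while every example has squared norm at least $\lambda(1+\lambda)^L$. The ratio is at most $(5/6)^{L-1}+L^2(2/3)^L$. Both means are thus exponentially close to zero, relative to the norms of the examples. □

We finally turn to general ordered directed acyclic graphs, where occurrences are defined by conditions 1 and 2 of Definition 3.2. For these graphs, no kernel has a subexponential inverse margin.

**Theorem 6.2.** For every valid kernel on ordered directed acyclic graphs with at most $n$ nodes and out-degree at most 2, some single tree fragment defines a classifier that is $2^{-\Omega(n)}$-hidden.

**Proof:**
We encode parity functions. Let $\ell=\lfloor(n-2)/6\rfloor$. For $x\in\{0,1\}^\ell$, the graph $G_x$ has nodes $(i,p)$ with $0\le i\le\ell$ and $p\in\{0,1\}$. Node $(i-1,p)$ has two private unary children, which lead to $(i,p)$ and $(i,p\oplus x_i)$ respectively. Label $(0,0)$ by S, label $(\ell,1)$ by $a$, and label the other nodes by X.

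For $y\in\{0,1\}^\ell$, take the fragment that starts at S and ends in $a$. At step $i$ it expands the second child if $y_i=1$, and the first child otherwise. It occurs in $G_x$ exactly when $\sum_ix_iy_i$ is odd.

The resulting classifiers $f_y$ are orthonormal for uniform $x$, so $\sum_y\|E_xf_y(G_x)\phi(G_x)\|^2\le R^2$. They are balanced for $y\ne0$. Hence one of them is $(2^\ell-1)^{-1/2}$-hidden. □

| Graphs | Kernel | Evaluation time | Worst-case $\log B$ |
|---|---|---|---|
| tDAGs | FOR kernel | exponential with [25] | $\Omega(n)$ |
| tDAGs | $K_c$ | $O(n\log n)$ | $O(\sqrt n\log^3n)$ |
| tDAGs | any | any | at least $n^{1/2-o(1)}$ |
| general DAGs | any | any | $\Omega(n)$ |

Table 1. Kernels for sets of polynomially many rules

Table 1 collects the results, which are worst-case statements. The kernel $K_c$ approximates the features of the FOR space, not the values of the FOR kernel, and we have not tested it on corpora. The lower bounds concern predictors of bounded norm in a fixed feature space. They do not exclude faster learners of other kinds.

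## 7. Conclusions

In this paper, we have determined the optimal margin for first-order entailment rules. It is $2^{-n^{1/2\pm o(1)}}$ on tDAGs with $n$ nodes, and for small rules its exponent grows as $\sqrt s+k^{2/3}$. One valid kernel attains both bounds in near-linear time, without searching over correspondences between variables. No comparable guarantee is possible on general directed acyclic graphs.

Three questions remain open. The first is whether the factor $2^{O(\sqrt{\log n})}$ in Theorem 5.1, which comes from Behrend's construction, can be removed. The second is the exact dependence on $s$ and $k$ for rules of intermediate size. The third is whether the exponent $1/2$ also bounds the dimension of every separating feature space, regardless of its margin.
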